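# Backward Reduction of Scenarios in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Sharp growth rates for metric costs

**Abstract.** Backward reduction repeatedly deletes the scenario whose probability is cheapest to move to a nearest neighbour, and then continues with the redistributed measure. For metric costs, we compare its Kantorovich error with that of an optimal reduction from $N$ to $m$ scenarios. For every fixed $m$, the worst ratio over all metrics is of exact order $N^\alpha$, where $\alpha=\log_\varphi 2-1=0.4404\ldots$ and $\varphi$ is the golden ratio. For arbitrary $m$ the ratio is at most $5(N-m)^{2/3}$. If the cost is given by a norm on $\mathbb R^s$, the ratio is bounded independently of $N$ and $m$. The best such bound grows doubly exponentially in $s$, even for the Euclidean norm.

**Key words.** Stochastic programming – scenario reduction – backward reduction – Kantorovich metric – approximation ratio

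## 1. Introduction

A stochastic program $\min_{x\in X}\mathbb E_Pf(\omega,x)$ often becomes tractable only after its distribution $P$ has been replaced by one with few scenarios. If $f$ is Lipschitz continuous in $\omega$ with respect to a metric $c$, uniformly in $x$, the change of the optimal value is controlled by the Kantorovich distance $\hat\mu_c$ of the two distributions. This is the basis of the approach of Dupačová, Gröwe-Kuska and Römisch [2]. Decisions play no further role below, and $x,y,z$ will denote scenarios.

Let $P$ have probabilities $p_x>0$ on a set $\Omega$ of $N$ scenarios. Throughout, $c$ is a metric and $1\le m<N$. By [2, Theorem 2], the least $\hat\mu_c$-distance from $P$ to a probability measure on $S\subset\Omega$ is
$$D(S):=\sum_{x\in\Omega}p_x\min_{y\in S}c(x,y).$$
Optimal reduction is therefore the metric median problem
$$D^*:=\min\{D(S):S\subset\Omega,\ \#S=m\}.\tag{1}$$

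Two heuristics for (1) are proposed in [2], *forward selection* and *backward reduction*. Each round of the latter solves a reduction problem exactly, redistributes the deleted probability optimally, and takes the new measure as input for the next round. We ask how far such a sequence of optimal reductions can be from one optimal reduction.

Worst-case results exist for related methods. Forward selection has unbounded approximation ratio, whereas local search achieves a constant one [6]. The *simultaneous* backward reduction of [4] evaluates each deletion against the original measure $P$. It coincides with the reverse greedy algorithm, whose ratio is shown in [1] to lie between $\Omega(\log N/\log\log N)$ and $O(\log N)$. For Ward's method, which merges clusters at their centroids under squared Euclidean costs, [3] gives a lower bound $\Omega((3/2)^s)$ in $\mathbb R^s$ and a constant upper bound on the line. None of these results covers the backward reduction of [2], and we know of no earlier bound on its ratio. A classical precedent for an irrational exponent arising from a greedy rule is the analysis of greedy matching in [5].

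In Section 2 we state the algorithm and prove a bound valid for all $m$. In Section 3 we show that the ratio is of order $N^{0.4404\ldots}$ for every fixed $m$. Thus, continuing with the redistributed measure in place of $P$ turns a logarithmic guarantee into a polynomial one. In Section 4 we show that the worst ratio in $\mathbb R^s$ is $2^{2^{\Theta(s)}}$. Section 5 contains the examples behind both lower bounds. When $m$ may grow with $N$, we only locate the exponent between $0.4404$ and $0.664$.

## 2. On backward reduction and its transportation cost

Put $k:=N-m$. Scenarios not yet deleted are called *survivors*. A survivor $x$ has a current mass $q(x)$, initially $p_x$, and a distance $r(x)$ to the nearest other survivor. Its *score* is $q(x)r(x)$.

**Algorithm 1.** (backward reduction [2])
For $t=1,\dots,k$, delete a survivor $x$ of least score and add its mass to that of a nearest other survivor. The length of this move is denoted by $\rho(x)$ and its cost by $\delta_t:=q(x)\rho(x)$. Ties are resolved arbitrarily.

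If $Q$ is the resulting measure and $S$ its support, then
$$D(S)\le\hat\mu_c(P,Q)\le\Delta:=\delta_1+\dots+\delta_k .$$
We prove upper bounds for $\Delta$ and lower bounds for $D(S)$. Hence, all results hold with or without the final optimal redistribution of $P$ onto $S$.

**Remark 1.** (reduction of scenario sets)
In [2] a round may also delete a set of scenarios with the smallest scores, provided that each has a nearest neighbour outside this set. Perform these moves one at a time, by increasing score. The scores of the waiting members do not change, and no other score decreases. So this version is a run of Algorithm 1, too.

Fix a solution $C$ of (1), and call its elements *centres*. Let $\pi(x)$ be a centre nearest to $x$ and put $a(x):=c(x,\pi(x))$, so that $D^*=\sum_xp_xa(x)$. The $m$ fibres of $\pi$ are the *cells*.

**Lemma 1.** *(basic properties)*

*(a) While $x$ survives, $q(x)$ and $r(x)$ do not decrease. In particular, $\delta_1\le\dots\le\delta_k$.*

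*(b) When $x$ is moved to $y$, we have $q(x)\le q(y)$.*

*(c) If $x\ne y$ are survivors in one cell and $a(y)\le a(x)$, then $r(x)\le2a(x)$. Hence, just before step $t$, each cell has at most one survivor with $q(x)a(x)<\delta_t/2$.*

*(d) Distinct deleted scenarios satisfy $c(x,y)\ge\min\{\rho(x),\rho(y)\}$.*

*Proof.* Part (a) is clear. Part (b) follows from $q(x)c(x,y)\le q(y)r(y)\le q(y)c(x,y)$, and (c) from $c(x,y)\le a(x)+a(y)$. In (d), the later of the two scenarios is a survivor when the earlier one is moved. □

Define $\beta=\log_2\varphi=0.6942\ldots$ and $\gamma=0.60096\ldots$ by $1+2^\beta=4^\beta$ and $1+3^\gamma=6^\gamma$. Then $\alpha=1/\beta-1$. For $0\le q'\le q$,
$$(q+q')^\beta\le q^\beta+(q'/2)^\beta,\qquad (q+q')^\gamma\le q^\gamma+(q'/3)^\gamma.\tag{2}$$
Indeed, if $q+q'=1$, the right-hand sides are concave in $q'\in[0,\frac12]$ and equal $1$ at both endpoints.

**Theorem 1.** *(arbitrary $m$)*
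*For every metric $c$ and every run of Algorithm 1,*
$$\Delta\le2\Big(\sum_{j\ge1}j^{-1/\gamma}\Big)k^{1/\gamma-1}D^*\le5k^{2/3}D^*,$$
*where $1/\gamma-1=0.6639\ldots$.*

*Proof.* Consider
$$\Psi:=\sum_{x\text{ survivor}}\max\{q(x)a(x),\tau\}^\gamma-m\tau^\gamma ,$$
where $\tau$ starts at $0$ and is raised to $\delta_t/2$ just before step $t$. By Lemma 1(c), raising $\tau$ affects at most $m$ terms of the sum, so it does not increase $\Psi$.

If step $t$ moves $x$ to $y$, then $q(x)a(y)\le q(x)a(x)+2\tau\le3\max\{q(x)a(x),\tau\}$. Lemma 1(b) and (2) give
$$\big((q(x)+q(y))a(y)\big)^\gamma\le(q(y)a(y))^\gamma+\max\{q(x)a(x),\tau\}^\gamma .$$
So the move does not increase $\Psi$ either. There are $m+k-t+1$ survivors before step $t$. With Hölder's inequality we obtain
$$(k-t+1)(\delta_t/2)^\gamma\le\sum_{x\notin C}(p_xa(x))^\gamma\le k^{1-\gamma}(D^*)^\gamma .$$
Now solve for $\delta_t$ and sum over $t$. The series in the statement is less than $2.2$. □

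For finer estimates we record the history of the masses. A *cluster* $u$ is the set of scenarios whose probability is located at one survivor at some stage. This survivor is denoted by $x_u$, and we put $q_u:=P(u)$ and $a_u:=a(x_u)$. Any two clusters are nested or disjoint.

A cluster $u$ that is not a singleton arises in one step from two *parts*, the receiving part $u^+$ and the moved part $u^-$. We write $\rho_u$ for the length of this move and $\delta_u=q_{u^-}\rho_u$ for its cost. Note that $x_{u^+}=x_u$ and $q_{u^-}\le q_{u^+}$. A *family* always means a set of pairwise disjoint clusters.

## 3. Reduction to a fixed number of scenarios

Let $R(N,m)$ be the supremum of $D(S)/D^*$ over all metrics, all measures with $N$ scenarios and all runs.

**Theorem 2.** *(exact order for fixed $m$)*
*For every $m$ there is a constant $K_m$ such that $\Delta\le K_mN^\alpha D^*$ for every metric, measure and run. Moreover,*
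$$\tfrac18(N-m)^\alpha-\tfrac12\le R(N,m)\le K_mN^\alpha .$$

The lower bound is proved in Example 1. The idea of the upper bound is as follows. If the centres were never deleted, a move could at most double $a$, and the first inequality in (2) would give the exponent $\alpha$. Deleted centres allow longer moves. We show that some survivor stays close enough to the relevant centres for the excess to be absorbed by a correction term in the potential.

Stop the run just before one of its steps. Let $n>m$ be the number of survivors and $\delta$ the cost of that step. Only the clusters formed so far are considered. Let $\tau_u\le\delta$ be the cost of the step that merges $u$ into a larger cluster, with $\tau_u:=0$ if this has not happened. We call $u$ *exceptional* if $\tau_u>4q_ua_u$. For $0\le h\le\infty$ put
$$\lambda(h):=\max_{\mathcal U\text{ family}}\sum_{u\in\mathcal U}\big(q_u\min\{a_u,h\}\big)^\beta .$$
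Further, let
$$\varepsilon:=D^*/N,\qquad T:=N\varepsilon^\beta+\delta^\beta,\qquad E_u:=\sum_{x\in u}p_x\,c(x_u,\pi(x)).$$
In this section, $\lesssim$ and $O(\cdot)$ hide constants depending on $m$ only. Our aim is the estimate $\lambda(\infty)\lesssim T$.

**Lemma 2.** *(counting estimates)*

*(a) We have $\sum_x(p_xa(x))^\beta\le T$. Every family of exceptional clusters satisfies $\sum\tau_u^\beta\lesssim T$.*

*(b) For $h,V>0$,*
$$\sum_{u:\,\delta_u\le V}q_{u^-}\min\{\rho_u,h\}\lesssim(\lambda(h)+T)V^{1-\beta}.$$

*(c) Every family satisfies $\sum E_u^\beta\lesssim\lambda(\infty)+T$.*

*(d) For $h>0$, we have $\lambda(h)\le(5/2)^\beta\lambda(h/5)+O(T)$.*

*Proof.* (a) The first claim is Hölder's inequality. Let $u,v$ be disjoint exceptional clusters with $x_u,x_v$ in one cell, where $u$ is merged no later than $v$. Just before $u$ is merged, $x_v$ is a survivor of mass at most $q_v$. Lemma 1(c) gives $q_va_v\ge\tau_u/2$, so $\tau_v>2\tau_u$. Hence, each cell contributes at most $\delta^\beta/(1-2^{-\beta})$.

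(b) Mark any $j$ clusters that are not singletons. We claim that $j$ of their $2j$ parts form a family. To each part containing a marked cluster, assign a maximal marked cluster inside it. The assignment is injective, because that cluster determines its smallest marked proper superset and hence the part. So at least $j$ parts contain no marked cluster, and these parts are pairwise disjoint.

By (a), every family satisfies
$$\sum_v\min\{\tau_v,q_vh\}^\beta\lesssim\lambda(h)+T.\tag{3}$$
Both parts $v$ of a cluster $u$ have $\min\{\tau_v,q_vh\}\ge q_{u^-}\min\{\rho_u,h\}$. So the number of clusters $u$ for which the latter quantity exceeds $w$ is $\lesssim(\lambda(h)+T)w^{-\beta}$. Integration over $0<w<V$ gives (b).

(c) Let $\psi_u$ be the maximum of $\sum\tau_v^\beta$ over families inside $u$. By the claim in (b), the $j$-th largest cost $\delta_v$ with $v\subseteq u$ is at most $(\psi_u/j)^{1/\beta}$. Since $E_u\le\sum_{x\in u}p_xa(x)+\sum_{v\subseteq u}\delta_v$, we get
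$$E_u^\beta\lesssim\sum_{x\in u}(p_xa(x))^\beta+\psi_u .$$
Sum over the family, and use (a) and (3) with $h=\infty$.

(d) Let $u$ belong to a family attaining $\lambda(h)$, and put $h_u:=\min\{a_u,h\}$. Applying (2) along the chain $u,u^+,u^{++},\dots,\{x_u\}$ gives
$$(q_uh_u)^\beta\le(p_{x_u}a_u)^\beta+\sum_v(q_vh_u/2)^\beta ,$$
where $v$ runs through the clusters in $u$ that were moved to $x_u$. They satisfy $q_va_u\le q_va_v+\tau_v$. If $v$ is not exceptional, it follows that $h_u\le5\min\{a_v,h/5\}$. Otherwise $q_vh_u\le2\tau_v$. All these $v$ together form a family, so summation and (a) give the result. □

The next lemma provides the correction term.

**Lemma 3.** *(splitting inequality)*
*There is an absolute constant $\kappa\in(0,\frac12]$ with the following property. For $L>0$ put*
$$F(q,h):=(qh)^\beta-\sqrt{Lq\,(qh)^\beta}.$$
*If $\xi:=Lq/(qh)^\beta<1$ and $0<\sigma\le\frac12$, then*
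$$F(q,h)\le F\big((1-\sigma)q,h\big)+F\big(\sigma q,(1-\kappa\xi)h/2\big).$$

*Proof.* Let $A:=(1-\sigma)^\beta$ and $B:=(\sigma/2)^\beta$, so that $A+B\ge1$ by (2). Put
$$H:=\tfrac12\big(\sqrt A-\sqrt{1-\sigma}\big)^2+\tfrac12\big(\sqrt B-\sqrt\sigma\big)^2 .$$
The function $H/B$ is positive and continuous on $(0,\frac12]$, and it tends to $\frac12$ as $\sigma\to0$. Let $\kappa$ be its infimum. Since $1-\kappa\xi\le(1-\kappa\xi)^\beta\le1$, the right-hand side of the assertion, divided by $(qh)^\beta$, is at least
$$A+B-\kappa\xi B-\sqrt\xi\big(\sqrt{A(1-\sigma)}+\sqrt{B\sigma}\big)
=1-\sqrt\xi+(A+B-1)\big(1-\tfrac12\sqrt\xi\big)+\sqrt\xi H-\kappa\xi B .$$
This is at least $1-\sqrt\xi=F(q,h)/(qh)^\beta$. □

Let $0=b_0<b_1<\dots<b_\ell$ be the values of $c$ on $C\times C$, and put $b_{\ell+1}:=\infty$. Then $\ell\le m^2$. The main step controls $\lambda$ between two consecutive values, however far apart they are.

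**Lemma 4.** *(descent between centre distances)*
*Let $b=b_i$ and $b'=b_{i+1}$ for some $0\le i\le\ell$, and let $0<h_0<\infty$. Then*
$$\lambda(h_0)\lesssim Z:=\lambda(b)+T+(h_0/b')^\beta(\lambda(\infty)+T).$$

*Proof.* The assertion is immediate unless $2b<h_0<b'$, which we assume. Then "distance at most $b$" is an equivalence relation on $C$. Its classes, called *groups*, are at least $b'$ apart. The *mass* of a group is the probability of the union of its cells. The group of a cluster $u$ is that of $\pi(x_u)$, and we denote its mass by $M_u$.

Call $u$ *spread* if $E_u\ge q_ub'/10$. By Lemma 2(c), every family of spread clusters satisfies
$$\sum(q_uh_0)^\beta\lesssim Z.\tag{4}$$
If $u$ is not spread, then $a_u<b'/10$. The centres outside its group are then farther than $9b'/10$ from $x_u$, so at least half of $q_u$ comes from the cells of its group. Hence, a family of clusters that are not spread satisfies
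$$\sum q_u/M_u\le2m.\tag{5}$$
If neither $u$ nor $u^-$ is spread and $u^-$ is not exceptional, the two clusters have the same group. Indeed, their nearest centres are at distance at most $a_u+5a_{u^-}<b'$.

*Step 1: a splitting procedure.* Put $\Lambda:=K(\lambda(h_0)+T)$, where $K\ge2$ depends on $m$ only and is fixed in Step 2. Start with any family whose members carry labels $0<h\le\min\{a_u,h_0\}$. For a starting cluster and all its subclusters, let $M$ be the mass of the group of the starting cluster, and use Lemma 3 with $L=\Lambda/M$. This defines $F=F(q_u,h)$ and $\xi$ for each labelled cluster $(u,h)$.

Call $(u,h)$ *terminal* if $u$ is a singleton, exceptional or spread, or if
$$h\le2b,\qquad q_uh\le\varepsilon\qquad\text{or}\qquad\xi\ge1 .$$
Replace any nonterminal pair by $(u^+,h)$ and $(u^-,(1-\kappa\xi)h/2)$, and repeat until all pairs are terminal. By Lemma 3, $\sum F$ does not decrease. Nonterminal pairs have the group of their starting cluster, by the observation following (5).

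*Step 2: every nonterminal pair satisfies $h\le a_u+b$.* Since $h>2b$, this inequality also implies $h<2a_u$. It holds at the start and passes from $u$ to $u^+$. Suppose that it holds for a nonterminal pair $(u,h)$, and that the new pair belonging to $u^-$ is nonterminal. There is nothing to prove if $a_{u^-}\ge h/2$. Otherwise
$$\delta_u\le4q_{u^-}a_{u^-}\le q_uh=:V .$$

Let $y_x$ be the survivor holding the probability of $x$ just before $u$ is formed. All earlier steps cost at most $V$. Also $D^*=N\varepsilon\le TV^{1-\beta}$, because $V>\varepsilon$. By Lemma 2(b), we can fix $K$ so large that
$$\sum_xp_x\min\{c(\pi(x),y_x),h_0\}\le D^*+\sum_{v:\,\delta_v\le V}q_{v^-}\min\{\rho_v,h_0\}\le\tfrac\kappa2\Lambda V^{1-\beta}.$$

From $h\le2\min\{a_u,h_0\}$ we get $V^\beta\le2\lambda(h_0)\le\Lambda$. So $\xi<1$ implies $q_u<M$, and therefore $q_{u^-}<M/2$. The scenarios outside $u^-$ in the cells of the group thus have probability at least $M/2$. One of them satisfies
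$$\min\{c(\pi(x),y_x),h_0\}\le\kappa\Lambda V^{1-\beta}/M=\kappa\xi h<h_0 .$$
Its survivor $y_x$ differs from $x_{u^-}$, whence $\rho_u\le a_{u^-}+b+\kappa\xi h$. Consequently,
$$h\le a_u+b\le a_{u^-}+\rho_u+b\le2(a_{u^-}+b)+\kappa\xi h .$$
This is the required inequality for $u^-$.

*Step 3: the terminal pairs satisfy $\sum F\lesssim Z$.* Pairs with $\xi\ge1$ have $F\le0$. For the others we use $F\le(q_uh)^\beta$. A terminal pair $(u,h)$ is either a starting pair, or $u$ is a part of a cluster $v$ with $h<2a_v$, by Step 2. In both cases
$$q_uh\le2(q_ua_u+\tau_u).$$
Exceptional clusters thus have $q_uh\le3\tau_u$ and contribute $O(T)$, by Lemma 2(a). All other clusters have $h\le10a_u$. Among them, singletons contribute $O(T)$, and pairs with $h\le2b$ contribute $O(\lambda(b))$. Spread clusters contribute $O(Z)$ by (4). Pairs with $q_uh\le\varepsilon$ contribute at most $N\varepsilon^\beta$.

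*Step 4: choice of the starting family.* Take a family attaining $\lambda(h_0)$, with labels $h_u:=\min\{a_u,h_0\}$, and omit members with $h_u=0$. Let $0<\eta<1$. Discard the spread members and those with $p_{x_u}>\eta q_u$. By (4) and Lemma 2(a), this lowers $\sum(q_uh_u)^\beta$ by $O(\eta^{-\beta}Z)$.

Replace each remaining $u$ by the first cluster in $u,u^+,u^{++},\dots$ of mass at most $\eta q_u$, and keep its label. The new cluster has the same position and mass at least $\eta q_u/2$. For these starting pairs, (5) and the Cauchy–Schwarz inequality give
$$\sum F\ge(\eta/2)^\beta\lambda(h_0)-O(Z)-\eta^{(1+\beta)/2}\sqrt{2m\Lambda\lambda(h_0)} .$$
Since $(1+\beta)/2>\beta$, we can choose $\eta$, depending on $m$ only, such that the last term is at most $\frac12(\eta/2)^\beta(\lambda(h_0)+T)$. Steps 1 and 3 now yield $\lambda(h_0)\lesssim Z$. □

*Proof of the upper bound in Theorem 2.* Let $i<\ell$. Apply Lemma 2(d) $j$ times, and then Lemma 4 with $h_0=5^{-j}b_{i+1}$. With a constant independent of $j$, this gives
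$$\lambda(b_{i+1})\lesssim(5/2)^{\beta j}(\lambda(b_i)+T)+2^{-\beta j}\lambda(\infty).$$
So for every $\nu>0$ there is a constant $K(m,\nu)$ with
$$\lambda(b_{i+1})\le K(m,\nu)(\lambda(b_i)+T)+\nu\lambda(\infty).\tag{6}$$
For $i=\ell$, (6) follows from Lemma 4 with $h_0=\max_xa(x)$.

Use (6) successively for $i=\ell,\dots,0$. Each time, choose $\nu$ so that its product with the constants $K(m,\cdot)$ already incurred is at most $1/(2m^2+2)$. As $\lambda(0)=0$, the result is $\lambda(\infty)\le O(T)+\lambda(\infty)/2$. Together with Lemma 1(c), we obtain
$$(n-m)(\delta/2)^\beta\le\lambda(\infty)\lesssim N\varepsilon^\beta+\delta^\beta .$$
Hence, there is an $n_0$ depending on $m$ only such that, for $n\ge n_0$,
$$\delta\lesssim(N/n)^{1/\beta}\varepsilon=N^\alpha n^{-1/\beta}D^*.$$
These steps have total cost $O(N^\alpha D^*)$.

Fewer than $n_0$ steps remain. By Lemma 1(c), each satisfies
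$$\delta_t\le2\sum_{x\text{ survivor}}q(x)a(x)\le2(D^*+\delta_1+\dots+\delta_{t-1}),$$
so it at most triples the sum in parentheses. □

The proof yields a very large constant $K_m$, which we have not tried to optimize.

## 4. Reduction in fixed dimension

In this section $\Omega\subset\mathbb R^s$ and $c(x,y)=\|x-y\|$ for some norm. Closed balls are denoted by $\mathbb B(x,r)$.

**Theorem 3.** *(doubly exponential dependence on the dimension)*
*For every norm on $\mathbb R^s$, all $N$ and $m$, and every run,*
$$\Delta\le36\exp(17s^25^s)\,D^* .$$
*For the Euclidean norm and $s\ge2$, the supremum of $D(S)/D^*$ over all $N$, $m$ and $P$ is at least*
$$\tfrac12(8/7)^h,\qquad h=\max\big\{s-1,\lfloor\exp(2^{-24}(s-1))\rfloor\big\}.$$

The lower bound is proved in Example 2. For the upper bound we show that a fixed fraction of the mass of a survivor was near it from the beginning. We use the volume bound: a ball of radius $r$ contains at most $(1+2r/\rho)^s$ points with mutual distances at least $\rho$.

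**Lemma 5.** *(origin of the mass)*
*Put $G:=2^{13s^2}$ and $K:=2\exp(17s^25^s)$.*

*(a) If $r>0$ and all steps inside a cluster $u$ cost at most $q_ur$, then $P(\mathbb B(x_u,Gr))\ge q_u/2$.*

*(b) At any stage with at least two survivors, each survivor satisfies $q(x)\le K\,P(\mathbb B(x,r(x)/4))$.*

*Proof.* (a) Rescale masses and distances so that $q_u=r=1$. The moves make $u$ a tree with root $x_u$. For $z\in u\setminus\{x_u\}$, let $q_z$ be its mass at deletion and $z'$ its parent. Then $q_z\rho(z)\le1$. The masses $q_z$ at depth $e$ have sum at most $1$, and each is at most $2^{-e}$, by Lemma 1(b).

For $g:=\min\{c(\cdot,x_u),G\}$, telescoping gives
$$\sum_{x\in u}p_xg(x)=\sum_zq_z\big(g(z)-g(z')\big)\le\sum_{z:\,c(z',x_u)<G}q_z\min\{\rho(z),G\}.\tag{7}$$
Divide the last sum into classes $2^{j-1}G<\rho(z)\le2^jG$, $j\in\mathbb Z$. By Lemma 1(d) and the volume bound, class $j$ has at most $(5+2^{2-j})^s$ members.

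For $j\ge0$, each term is at most $2^{1-j}$, so these classes contribute at most $4\cdot9^s$. For $j=-l<0$, there are at most $2^{s(l+3)}$ terms, each at most $1$. Hence, all classes with $j\ge-(s+5)$ together contribute at most $3\cdot2^{s(s+8)}\le G/4$.

In class $-l$, each depth up to $s(l+3)$ contributes at most $1$ to $\sum q_z$, and all larger depths together contribute at most $1$. The remaining classes therefore contribute at most
$$G\sum_{l>s+5}2^{-l}s(l+4)=G\,s(s+11)2^{-s-5}\le G/4 .$$
So (7) is at most $G/2$, and Markov's inequality proves (a).

(b) Write $q$ and $r$ for the present values of $q(x)$ and $r(x)$, and put $r_0:=r/(4G)$. Let $u$ be the cluster formed by the last move to $x$ so far of length at most $r_0$. If there is no such move, let $u:=\{x\}$. By Lemma 1(a), all steps inside $u$ cost at most $q_ur_0$. Part (a) gives $P(\mathbb B(x,r/4))\ge q_u/2$.

Each later move of a scenario $z$ to $x$ has $\rho(z)>r_0$. The score of $z$ is then at most that of $x$, so the move multiplies the mass of $x$ by at most $1+\min\{1,r/\rho(z)\}$. By Lemma 1(d) and the volume bound, at most $5^s$ of these lengths lie in any interval $(\rho,2\rho]$. The range $(r_0,r]$ consists of $13s^2+2$ such intervals. Hence,
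$$\ln(q/q_u)\le5^s\Big(13s^2+2+\sum_{j\ge0}2^{-j}\Big)\le17s^25^s .\qquad\square$$

*Proof of the upper bound in Theorem 3.* We charge each step $t$ to a scenario $x$ and a stage at which
$$r(x)\le2a(x)\qquad\text{and}\qquad q(x)r(x)\ge\delta_t.\tag{8}$$
As in the analysis of Ward's method in [3], we use consecutive points of the optimal cells. Order each cell by time of deletion, placing the final survivors last.

Suppose the scenario deleted in step $t$ has a successor in its cell. Charge the step, at the stage just before it, to whichever of the two has the larger value of $a$. Then (8) holds by Lemma 1(c).

Each of the other steps empties a cell. If there are $e$ of them, the $m$ final survivors occupy $m-e$ cells. By Lemma 1(c), at least $e$ of them satisfy $r(x)\le2a(x)$ at the final stage, and their scores are at least $\delta_k$. Charge the $e$ steps to distinct such survivors.

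No scenario is charged more than three times. For a charged $x$, let $q_x$ and $r_x$ be the values at the latest stage at which it is charged. Lemma 5(b) gives
$$\Delta\le3\sum_xq_xr_x\le3K\sum_{z\in\Omega}p_z\sum_{x:\,c(x,z)\le r_x/4}r_x .$$
Each $x$ in the inner sum satisfies $a(z)\ge a(x)-r_x/4\ge r_x/4$. Let $x\ne y$ both occur in it, where the stage of $x$ is not later than that of $y$. Then $r_x\le c(x,y)\le(r_x+r_y)/4$, so $r_y\ge3r_x$. The inner sum is therefore at most $\frac32\cdot4a(z)$, and $\Delta\le18KD^*$. □

## 5. Worst-case examples

We use unnormalized masses, since normalization changes neither the runs nor the ratios. Both examples rest on the following observation.

**Lemma 6.** *(forced moves)*
*Let some of the scenarios form a rooted tree with these properties.*

*(i) All children of a vertex have the same distance from it, and no other scenario is closer to it.*

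*(ii) For each vertex except the root, its parent is the unique nearest scenario outside its subtree.*

*(iii) The children of each vertex $y$ are ordered so that the subtree of any child has smaller mass than $y$ and the subtrees of the earlier children together.*

*Then, as long as only nonroot vertices of the tree have been deleted, no vertex with a surviving child has least score, and each deleted nonroot vertex is moved to its parent.*

*Proof.* We use induction on the steps. Let $z$ be the first surviving child of $y$. The subtrees of the earlier children have been moved to $y$ entirely, so $q(z)<q(y)$ by (iii). Moreover, $r(z)\le c(z,y)=r(y)$ by (i). Hence, $y$ does not have least score. A nonroot vertex without surviving children has no surviving descendants, while its parent survives. By (ii), it can only be moved to its parent. □

**Example 1.** (lower bound in Theorem 2)
Fix $1<\theta<2$. Let $\mathcal T_0$ and $\mathcal T_1$ be single vertices of masses $1$ and $\theta$. To obtain $\mathcal T_n$, multiply the masses in a copy of $\mathcal T_{n-2}$ by $\theta(\theta-1)$ and attach its root as the last child of the root of $\mathcal T_{n-1}$. By induction, $\mathcal T_n$ has mass $\theta^n$ and at most $\varphi^n$ vertices. It satisfies (iii), because $(\theta-1)\theta^{n-1}<\theta^{n-1}$.

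Take $n=\lfloor\log_\varphi(k+1)\rfloor$. Attach leaves of mass $\frac12$ to the root until there are $k+1$ vertices. Put $w(x):=2^{-\operatorname{depth}(x)}$, so that $p_xw(x)\le2$ for all $x$. For $x\ne y$ define
$$c(x,y):=\begin{cases}|w(x)-w(y)|&\text{if one of }x,y\text{ is an ancestor of the other},\\ w(x)+w(y)&\text{otherwise.}\end{cases}$$
This is the shortest path metric obtained by joining each $x$ to its parent and to an auxiliary hub by edges of length $w(x)$. (A tree with a hub also underlies the example in [1].) Properties (i) and (ii) hold.

Add $m-1$ scenarios of mass $1$, so far from each other and from the tree that none is deleted. By Lemma 6, every run keeps them and the root. Hence,
$$D(S)=\sum_{x\text{ in the tree}}p_x(1-w(x))\ge\theta^n-2(k+1).$$
Keeping a deepest vertex in place of the root shows that $D^*\le2\sum_x p_xw(x)\le4(k+1)$. Let $\theta\to2$ and use $2^n\ge\frac12(k+1)^{1/\beta}$. This gives
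$$R(N,m)\ge\tfrac18(k+1)^\alpha-\tfrac12 .$$
Fréchet's embedding $x\mapsto(c(x,y))_{y\in\Omega}$ realizes the example in $\mathbb R^N$ with the maximum norm.

**Example 2.** (lower bound in Theorem 3)
Let $\eta:=2^{-11}$, and let $h$ be as in Theorem 3. There are unit vectors $e_1,\dots,e_h\in\mathbb R^{s-1}$ with $|\langle e_i,e_j\rangle|\le\eta$ for $i\ne j$. If $h=s-1$, take an orthonormal basis. Otherwise take normalized random sign vectors. By Hoeffding's inequality, a given pair fails with probability at most $2\exp(-\eta^2(s-1)/2)$, so a union bound applies. For all $v\in\mathbb R^h$ we then have
$$\Big\|\sum_iv_ie_i\Big\|^2\ge\|v\|_2^2-\eta\|v\|_1^2.\tag{9}$$
Let $e_0\in\mathbb R^s$ be a unit vector orthogonal to all $e_i$.

Put $\vartheta:=\frac34$ and fix $0<\theta<1$. For each $A=\{i_1>\dots>i_l\}\subseteq\{1,\dots,h\}$ introduce two scenarios
$$x_A:=\sum_{j=1}^l\vartheta^je_{i_j},\qquad z_A:=x_A+2\vartheta^le_0 .$$
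Give $x_A$ the mass $\theta^l$. Far away, add two *decoys* at mutual distance $1$, each of mass $(1+\theta)^h$. Make the scenarios $z_A$ so heavy that their scores exceed $(1+\theta)^h$. Thus $N=2^{h+1}+2$, and we take $k=2^h$.

The $x_A$ form a tree in which the parent is obtained by removing the least element of $A$. The subtree of the child $x_{A\cup\{i\}}$ has mass $\theta^{l+1}(1+\theta)^{i-1}$. The vertex $x_A$ and the subtrees of its children with smaller $i$ have total mass $\theta^l(1+\theta)^{i-1}$. This proves (iii).

To verify (i) and (ii), let $A\ne B$, and let $j$ be the first position at which their decreasing lists differ, where one list may have ended. If $x_A$ and $x_B$ are parent and child, their distance is $\vartheta^j$. Otherwise, the coefficient vector $v$ of $x_A-x_B$ has one entry of modulus $\vartheta^j$ and another of modulus at least $\vartheta^j/4$. These belong to positions $j$ and $j+1$ of the longer list if one list has ended, and to the larger and the smaller $j$-th element if not. Since $\|v\|_1\le8\vartheta^j$, (9) gives
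$$\|x_A-x_B\|^2\ge\big(1+\tfrac1{16}-64\eta\big)\vartheta^{2j}>\vartheta^{2j}.$$
This proves (i) and (ii) within the tree.

It remains to show that $\|x_A-z_B\|>\vartheta^{\#A}$ for all $A$ and $B$. If $x_B$ is outside the subtree of $x_A$, this follows from $\|x_A-z_B\|>\|x_A-x_B\|\ge\vartheta^{\#A}$. If $x_B$ lies $t\ge0$ generations below $x_A$, then (9) gives
$$\vartheta^{-2\#A}\|x_A-z_B\|^2\ge\sum_{j=1}^t\vartheta^{2j}+4\vartheta^{2t}-9\eta\ge\tfrac97-9\eta>1 .$$

Hence, Lemma 6 applies. Until a decoy is deleted, the decoys have score $(1+\theta)^h$, so no $z_A$ is deleted. The root is not deleted while it has children, and afterwards its score exceeds $(1+\theta)^h$. As there are only $k-1$ nonroot vertices, every run deletes a decoy. Therefore $D(S)\ge(1+\theta)^h$.

Deleting all $x_A$ instead shows that
$$D^*\le\sum_A2(\theta\vartheta)^{\#A}=2\big(1+\tfrac34\theta\big)^h .$$
Letting $\theta\to1$ gives the bound $\frac12(8/7)^h$ and completes the proof of Theorem 3.

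In terms of $N$, this ratio is of order $N^{\log_2(8/7)}=N^{0.192\ldots}$, and $s=O(\log\log N)$. So backward reduction can lose a polynomial factor for Euclidean costs in very slowly growing dimension, even when it deletes fewer than half of the scenarios.
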